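# The Size of Separable ε-Duals for Convex-Linear Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multiobjective dual problem of Wanka and Boţ, the admissible set is independent of the primal objectives, and the $i$-th dual objective involves only the $i$-th primal one. We ask how many admissible points a dual with these two properties needs in order to have weak duality, and strong duality up to $\varepsilon$. The primal problems have $m\ge2$ convex 1-Lipschitz objectives on a fixed convex body in $\mathbb R^n$ whose constraints satisfy the Slater condition.

For fixed $m$ and $n$ the least number has the exact order $\varepsilon^{-d}$, where $d=\max_{1\le r<m}r(n+1-r)$, unless $n$ is even and $m\ge n/2+2$. In that case the order is $\varepsilon^{-d}\log(1/\varepsilon)$. Finite parts of the Wanka–Boţ dual require the exponent $(n+2)\min\{m-1,n\}$, which lies in $(d,4d]$.

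For the Euclidean unit ball we also determine the logarithms of both numbers up to absolute constant factors, uniformly in $m$, $n$ and small $\varepsilon$. The lower bounds need no regularity of the dual objectives.

**Key words** multiobjective duality – conjugate duality – duality gap – lower bounds – communication complexity

## 1 Introduction

Dual problems in vector optimization have been constructed in many ways, for instance by Isermann [6] for linear problems and by Jahn [7] for convex ones. They are usually compared through their image sets and through the assumptions needed for strong duality (cf. [2], [3], [5]).

For convex objectives and linear cone constraints, Wanka and Boţ [15], [16] perturbed each objective on its own. The resulting dual is *separable*: its constraints do not contain the objectives, and its $i$-th objective is computed from the $i$-th primal objective alone. A dual point is therefore a certificate of efficiency which can be checked one objective at a time. We study how far the size of this dual can be reduced, either by discarding admissible points or by passing to an arbitrary separable dual.

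The closest earlier work concerns communication. Mount and Reiter [8] studied the size of message spaces which verify efficient allocations, and Tian [12] did so for economies with public goods. Segal [11] showed that minimally informative messages amount to assigning a budget set to each agent. Tsitsiklis and Luo [13] proved a lower bound of order $n\log(1/\varepsilon)$ bits for minimizing the sum of two convex functions. Vempala, Wang and Woodruff [14] obtained bounds quadratic in the dimension for distributed linear systems. Braverman, Kol, Moran and Saxena [4] treated the disjointness of two convex hulls. We borrow two ideas from this literature: the exchange argument of Lemma 3, and the use of budget sets in Section 4. The bit bounds just mentioned concern other tasks and hold up to constant or larger factors. In fixed dimension we determine the number of certificates itself up to a constant factor, and so the number of bits up to an additive constant.

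We consider $m$ convex 1-Lipschitz objectives on a convex body in $\mathbb R^n$, under the Slater condition. Let $N(\varepsilon)$ be the least number of admissible points of a separable dual with gap $\varepsilon$. Let $N^*(\varepsilon)$ be the corresponding number for parts of the dual in [16]. For fixed $m,n$ we prove
$$N^*(\varepsilon)\asymp\varepsilon^{-(n+2)\min\{m-1,n\}},\qquad N(\varepsilon)\asymp\varepsilon^{-d}\Big(\log\frac1\varepsilon\Big)^{\kappa}.$$
Here $d=\max_{1\le r<m}r(n+1-r)$, while $\kappa=1$ if $n$ is even and $m\ge n/2+2$, and $\kappa=0$ otherwise. For three objectives in the plane the two orders are $\varepsilon^{-8}$ and $\varepsilon^{-2}\log(1/\varepsilon)$. The logarithm is caused by nearly degenerate problems. Each dyadic degree of degeneracy requires its own dual points.

Finally, for the unit ball and small $\varepsilon$, we show that $\log N(\varepsilon)$ and $\log N^*(\varepsilon)$ are both within absolute constant factors of
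$$\min\{m,n,\varepsilon^{-2}\}\,\big(n\log(1/\varepsilon)+\log m\big).$$
Thus, for the ball, no separable dual improves on that of Wanka and Boţ by more than an absolute factor in the number of bits. For fixed $m,n$ and $\varepsilon\to0$ the factor is at most four, and four occurs.

## 2 Problem formulation

Let $m\ge2$ and $n\ge1$. We consider
$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad \mathcal A=\{x\in K_0:Ax+b\in-K_1\},$$
with closed convex cones $K_0\subseteq\mathbb R^n$ and $K_1\subseteq\mathbb R^l$. The Euclidean norm is $|\cdot|$ and the closed unit ball is $\mathbb B^n$. Throughout we assume that
$$\theta\,\mathbb B^n\subseteq\mathcal A\subseteq\mathbb B^n\quad\text{for some }\theta>0,$$
and that $Ax'+b\in-\operatorname{int}K_1$ for some $x'\in K_0$. Since $\mathcal A$ is not a cone, $b\ne0$. The ball itself is obtained with $K_0=\mathbb R^n$ and the Lorentz cone $K_1$.

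The objectives belong to the class $\mathcal F$ of convex 1-Lipschitz functions on $\mathcal A$, extended by $+\infty$ outside $\mathcal A$. As in [16], a point $\bar x\in\mathcal A$ is *properly efficient* if it minimizes $\sum_i\lambda_if_i$ over $\mathcal A$ for some positive weights $\lambda_i$.

The dual problem of [16] is
$$(P^*)\qquad \operatorname*{v-max}_{(p^*,\delta^*)\in\mathcal B}\ \big(-f_i^*(p_i^*)-\delta_i^{*T}b\big)_{i=1}^m,$$
$$\mathcal B=\Big\{(p^*,\delta^*):\ \exists\lambda_i>0,\ \ \sum_i\lambda_i\delta_i^*\in-K_1^*,\ \ \sum_i\lambda_i(p_i^*-A^T\delta_i^*)\in K_0^*\Big\}.$$
Here $f_i^*$ is the conjugate function, and $K_0^*,K_1^*$ are the dual cones. Weak and strong duality hold by Theorems 3 and 4 of [16].

**Definition 1** *A separable dual consists of a set $Y$ and maps $g_i:Y\times\mathcal F\to\mathbb R\cup\{-\infty\}$, $i=1,\dots,m$, which satisfy weak duality for every $F\in\mathcal F^m$. That is, with $G(y)=(g_i(y,f_i))_{i=1}^m$, there are no $x\in\mathcal A$ and $y\in Y$ such that $G(y)-F(x)\in\mathbb R^m_+\setminus\{0\}$.*

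**Definition 2** *Let $\varepsilon>0$. A point $y\in Y$ certifies $(F,\bar x)$ if*
$$g_i(y,f_i)\ge f_i(\bar x)-\varepsilon,\qquad i=1,\dots,m.$$
*The dual has gap $\varepsilon$ if, for every $F\in\mathcal F^m$ and every properly efficient $\bar x$, some $y\in Y$ certifies $(F,\bar x)$.*

We denote by $N(\varepsilon)$ the least cardinality of $Y$ among separable duals with gap $\varepsilon$. We denote by $N^*(\varepsilon)$ the least cardinality of a set $Y\subseteq\mathcal B$ which has gap $\varepsilon$ with the objectives of $(P^*)$. Clearly $N(\varepsilon)\le N^*(\varepsilon)$.

*Remark 1*

(a) The set $Y$ and the maps $g_i$ may depend in any way on $\mathcal A$, $m$ and $\varepsilon$. Duals whose admissible set depends on $F$ are not covered.

(b) For $\varepsilon=0$, weak duality turns the inequalities of Definition 2 into $G(y)=F(\bar x)$. This is the global strong duality of [16].

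We put
$$\rho=\min\{m-1,n\},\qquad d=\max_{1\le r\le\rho}r(n+1-r),\qquad \kappa=\begin{cases}1,&n\text{ even and }m\ge n/2+2,\\0,&\text{otherwise,}\end{cases}$$
where $r$ runs over integers. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m,n,\theta$, and they may change from line to line. The same dependence is allowed in $O(\cdot)$, in $\asymp$ and in the phrase "for small $\varepsilon$".

An affine function $a(x)=p^Tx+t$ is identified with $(p,t)\in\mathbb R^{n+1}$, and $\|a\|$ is the Euclidean norm of this vector. Thus $|a(x)|\le2\|a\|$ on $\mathcal A$.

All upper bounds start from the following lemma.

**Lemma 1** *Let $\bar x$ be properly efficient for $F\in\mathcal F^m$. Then there are affine functions $a_i$ with $\|a_i\|\le3$ and weights $\lambda_i\ge0$ with sum one, at most $\rho+1$ of them positive, such that*
$$f_i\ge f_i(\bar x)+a_i\ \text{ on }\mathcal A\quad(i=1,\dots,m),\qquad \sum_i\lambda_ia_i=0.\tag{1}$$

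*Proof* The function $\inf_{v\in\mathcal A}\{f_i(v)+|\cdot-v|\}$ is convex and 1-Lipschitz on $\mathbb R^n$ and agrees with $f_i$ on $\mathcal A$. Normalize the weights belonging to $\bar x$ to have sum one. The optimality condition gives subgradients $p_i$ of these functions at $\bar x$ such that $\bar p=\sum_i\lambda_ip_i$ satisfies $\bar p^T(x-\bar x)\ge0$ on $\mathcal A$. We have $|p_i|\le1$.

The functions $a_i(x)=(p_i-\bar p)^T(x-\bar x)$ satisfy (1) and $\|a_i\|\le\sqrt8$. By Carathéodory's theorem, applied to the vectors $p_i-\bar p$, the weights can be replaced by weights of which at most $n+1$ are positive. □

Next we describe $(P^*)$ by affine functions.

**Lemma 2** *(a) For $(p^*,\delta^*)\in\mathcal B$ put $\varphi_i(x)=p_i^{*T}x+\delta_i^{*T}b$. The $i$-th objective of $(P^*)$ equals $\min_{\mathcal A}(f_i-\varphi_i)$, and*
$$\sum_i\lambda_i\varphi_i\ge0\ \text{ on }\mathcal A\quad\text{for some }\lambda_i>0\text{ with sum one.}\tag{2}$$
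*(b) If affine functions $\varphi_1,\dots,\varphi_m$ satisfy (2), then there is a point of $\mathcal B$ at which the $i$-th objective is at least $\min_{\mathcal A}(f_i-\varphi_i)$, for all $i$ and all $F\in\mathcal F^m$.*

*Proof* (a) The first assertion is the definition of $f_i^*$. With $\gamma=\sum_i\lambda_i\delta_i^*$ we have $\sum_i\lambda_i\varphi_i(x)\ge\gamma^T(Ax+b)\ge0$ on $\mathcal A$.

(b) Write $\varphi_i=(p_i,t_i)$ and $\sum_i\lambda_i\varphi_i=(\bar p,\bar t)$. Scalar strong duality under the Slater condition ([16], Theorem 1) gives $\gamma\in-K_1^*$ with
$$\bar p-A^T\gamma\in K_0^*,\qquad -\gamma^Tb=\min_{x\in\mathcal A}\bar p^Tx\ge-\bar t.$$
Put $p_i^*=p_i$ and $\delta_i^*=\gamma+(t_i-\bar t)\,b/|b|^2$. Then $\sum_i\lambda_i\delta_i^*=\gamma$, so $(p^*,\delta^*)\in\mathcal B$. Moreover $\delta_i^{*T}b\le t_i$. □

The lower bounds for $N(\varepsilon)$ use separability only through the next lemma. It is the usual rectangle property of decentralized verification (cf. [8], [11]).

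**Lemma 3** *Suppose that one point $y$ of a separable dual certifies all pairs $(F^\nu,\bar x^\nu)$ of some family, and that $F^\nu(\bar x^\nu)=0$ for all $\nu$. Then for every $x\in\mathcal A$ there is an index $i$ such that $f_i^\nu(x)\ge-\varepsilon$ for all $\nu$.*

*Proof* Otherwise choose for each $i$ some $\nu(i)$ with $f_i^{\nu(i)}(x)<-\varepsilon\le g_i(y,f_i^{\nu(i)})$. This contradicts weak duality for the objectives $f_1^{\nu(1)},\dots,f_m^{\nu(m)}$. □

By a *test problem* we mean a list of at most $m$ affine 1-Lipschitz functions which have a common zero $\bar x\in\mathcal A$ and an identically vanishing linear combination with positive coefficients. We restrict the functions to $\mathcal A$ and repeat the last one until there are $m$ objectives. Then $\bar x$ is properly efficient and $F(\bar x)=0$. In a dual with gap $\varepsilon$, every test problem is therefore certified by some point.

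## 3 Finite parts of the conjugate dual problem

We first determine what can be gained by discarding points of $\mathcal B$.

**Theorem 1** *(a) For small $\varepsilon$ we have $N^*(\varepsilon)\asymp\varepsilon^{-\rho(n+2)}$.*

*(b) For $0<\varepsilon\le1$ and $K=\min\{m,n+1,\lceil576\,\varepsilon^{-2}\rceil\}$ we have*
$$N^*(\varepsilon)\le\big(m\,(49/\varepsilon)^{n+1}\big)^K.$$

*Proof* Both upper bounds use one construction. Let $(\tilde a_i)_{i\in I}$, with $I\subseteq\{1,\dots,m\}$, be affine functions having a convex combination of norm at most $\varepsilon/4$. Put
$$\varphi_i=\tilde a_i+\tfrac34\varepsilon\quad(i\in I),\qquad\varphi_i=-2\quad(i\notin I).$$
Some convex combination of the $\varphi_i$ is at least $\varepsilon/4$ on $\mathcal A$. A small change of the weights gives (2), so Lemma 2(b) yields a point of $\mathcal B$.

This point certifies $(F,\bar x)$ whenever the functions of Lemma 1 satisfy
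$$\|a_i-\tilde a_i\|\le\varepsilon/8\qquad(i\in I).\tag{3}$$
Indeed, for $i\in I$ we have $f_i-\varphi_i\ge f_i(\bar x)-\varepsilon$ on $\mathcal A$ by (1). For $i\notin I$ we have $f_i+2\ge f_i(\bar x)$ on $\mathcal A$.

(b) We use Maurey's sampling argument (cf. [9], [1]). Draw $s$ of the $a_i$ independently with probabilities $\lambda_i$. Their average has expected squared norm at most $9/s$. Together with Lemma 1, this gives a set $I$ with $|I|\le K$ such that some convex combination of $(a_i)_{i\in I}$ has norm at most $\varepsilon/8$.

Choose $\tilde a_i$ satisfying (3) from a fixed $\varepsilon/8$-net of the ball of radius 3 in $\mathbb R^{n+1}$. There is such a net with at most $(49/\varepsilon)^{n+1}$ points. The construction applies to $(\tilde a_i)_{i\in I}$. This family is described by $K$ pairs, each consisting of an index and a net point, with repetitions allowed. This proves (b).

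(a) Consider the set of $(\rho+1)$-tuples of affine functions of norm at most 3 whose convex hull contains zero. In such a tuple, a member of largest weight is minus a combination of the others with coefficients in $[0,1]$. The set is thus contained in finitely many Lipschitz images of a bounded subset of $\mathbb R^{\rho(n+1)+\rho}$. Hence it contains an $\varepsilon/8$-net of itself with $O(\varepsilon^{-\rho(n+2)})$ elements. We apply the construction to all elements of this net and all index sets of size $\rho+1$. By Lemma 1 this proves the upper bound.

For the lower bound, let $(\ell_1,\dots,\ell_\rho)$ range over a fixed small ball around $(x_1/2,\dots,x_\rho/2)$ in the space of $\rho$-tuples of affine functions. Choose the ball so that the $\ell_j$ are 1-Lipschitz, have a common zero $\bar x$ with $|\bar x|\le\theta/2$, and satisfy
$$\Big\|\sum_jt_j\ell_j\Big\|\ge c|t|\qquad(t\in\mathbb R^\rho).\tag{4}$$
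For $\mu\in[1/(2\rho),1/\rho]^\rho$ put $\ell_{\rho+1}=-\sum_j\mu_j\ell_j$. This gives a test problem. By (4), $\mu$ is a Lipschitz function of $(\ell_1,\dots,\ell_{\rho+1})$. We can therefore select at least $c\,\varepsilon^{-\rho(n+2)}$ such tuples at mutual distances at least $\varepsilon$.

Fix a point of $\mathcal B$, with $\varphi_i$ and $\lambda_i$ as in (2), and suppose that it certifies one of these problems. We regard the $f_i$ as affine functions. The functions $\psi_i=f_i+\varepsilon-\varphi_i$ are nonnegative on $\mathcal A$, and $\sum_i\lambda_i\psi_i(\bar x)\le\varepsilon$. The set $\mathcal A$ contains the ball of radius $\theta/2$ about $\bar x$, so every affine $\psi\ge0$ on $\mathcal A$ satisfies $\|\psi\|\le C\psi(\bar x)$. Applying this to the $\psi_i$ and to $\sum_i\lambda_if_i+\varepsilon$, we obtain
$$\lambda_i\|\psi_i\|\le C\varepsilon,\qquad\Big\|\sum_i\lambda_if_i\Big\|\le C\varepsilon.\tag{5}$$

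Put $\Lambda=\sum_{i>\rho}\lambda_i$. By (4) and (5), $\lambda_j=\Lambda\mu_j+O(\varepsilon)$ for $j\le\rho$. For small $\varepsilon$ it follows that $\Lambda\ge1/3$ and $\lambda_j\ge c$ for $j\le\rho$. Let $i_1$ have the largest weight among the indices above $\rho$. Then $\lambda_{i_1}\ge1/(3m)$.

Now (5) shows that $(\ell_1,\dots,\ell_{\rho+1})$ is within $C\varepsilon$ of $(\varphi_1,\dots,\varphi_\rho,\varphi_{i_1})$. So one point of $\mathcal B$ certifies only $O(1)$ of the selected problems. □

## 4 A smaller multiobjective dual problem

In the last proof a dual point had to record each $\ell_j$ to within $O(\varepsilon)$. We now construct a dual whose points record essentially only an ellipsoid, up to a constant factor. The following lemma counts these ellipsoids. For matrices, $\|\cdot\|$ is the operator norm.

**Lemma 4** *For $0<\eta\le1/2$ there is a set $\mathcal M$ of at most $C\eta^{-d}(\log(1/\eta))^\kappa$ real $m\times(n+1)$ matrices with the following property. For every $m\times(n+1)$ matrix $M$ with $\|M\|\le3$ and $\operatorname{rank}M\le\rho$, some $\tilde M\in\mathcal M$ satisfies*
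$$|(M-\tilde M)z|_\infty\le\frac{|Mz|_\infty+\eta}{4m}\qquad\text{for all }|z|\le2.\tag{6}$$

*Proof* Let $\mathcal U$ be the set of upper triangular matrices of order $n+1$ with unit diagonal and all entries in $[-1,1]$. These matrices and their inverses have norm at most $C$.

Apply Cholesky factorization to $S=M^TM+\eta^2I$, always taking a largest remaining diagonal entry as pivot. No entry of a positive definite matrix exceeds its largest diagonal entry in absolute value. So, after a permutation of the coordinates,
$$S=U^TD_0^2U,$$
where $U\in\mathcal U$ and $D_0$ is diagonal with positive nonincreasing entries.

By the minimax principle, the $j$-th entry of $D_0^2$ is within constant factors of the $j$-th largest eigenvalue of $S$. That eigenvalue lies in $[\eta^2,16]$, and it equals $\eta^2$ for $j>\rho$. Put $L=\lceil\log_2(4/\eta)\rceil$. We obtain $z^TSz\asymp|DUz|^2$ for all $z$, where
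$$D=\operatorname{diag}(\eta2^{t_j}),\qquad L\ge t_1\ge\dots\ge t_\rho\ge0=t_{\rho+1}=\dots=t_{n+1},$$
with integers $t_j$.

Fix the permutation and $D$, and put $\Omega=D^{-1}\mathcal UD\subseteq\mathcal U$. With the entries above the diagonal as coordinates, the volume of $\Omega$ is at least
$$\prod_{j<i}2^{t_i-t_j}=2^{-\sum_jt_j(n+2-2j)}.$$
Right multiplication by a unit upper triangular matrix preserves this volume. Choose a maximal family of matrices $\tilde U\in\mathcal U$ for which the sets $\Omega\tilde U$ are disjoint. These sets lie in the bounded set $\mathcal U\mathcal U$, so the family has at most $C\,2^{\sum_jt_j(n+2-2j)}$ members.

By maximality, $XU=\tilde X\tilde U$ for some member $\tilde U$ and some $X,\tilde X\in\Omega$. Hence
$$DU=(DXD^{-1})^{-1}(D\tilde XD^{-1})\,D\tilde U.$$
Both matrices in parentheses belong to $\mathcal U$. Therefore the invertible matrix $T=D\tilde U$ satisfies
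$$|Tz|^2\asymp|Mz|^2+\eta^2|z|^2\qquad\text{for all }z.\tag{7}$$

We undo the permutation and sum over all permutations and all $D$. This gives a list of matrices $T$, independent of $M$, of length at most
$$C\prod_{j=1}^{\rho}\ \sum_{t=0}^{L}2^{t(n+2-2j)}.$$
The $j$-th factor is $O(\eta^{-(n+2-2j)})$ if $2j<n+2$. It is $L+1$ if $2j=n+2$, and $O(1)$ if $2j>n+2$. Since $\sum_{j\le r}(n+2-2j)=r(n+1-r)$, the positive exponents add up to $d$. An index $j\le\rho$ with $2j=n+2$ exists exactly when $\kappa=1$. So the list has the asserted size.

Finally, (7) gives $\|MT^{-1}\|\le C$. Fix a finite $\zeta$-net of the matrices of norm at most $C$, and choose $R$ in it with $\|MT^{-1}-R\|\le\zeta$. For $|z|\le2$,
$$|(M-RT)z|\le\zeta|Tz|\le C\zeta\,(|Mz|_\infty+\eta).$$
For a sufficiently small constant $\zeta$, the products $RT$ form the required set. □

Let $0<\varepsilon\le1$ and $\eta=\varepsilon/(4m^2)$, and put $Y=\mathcal M\times\{1,\dots,m\}$. Each $y=(\tilde M,i_0)\in Y$ defines a partition of $\mathcal A$ into sets $B_1(y),\dots,B_m(y)$ as follows. For $x\in\mathcal A$ let $z=(x,1)$. If $\max_i(\tilde Mz)_i>\eta$, assign $x$ to the first maximizing index. Otherwise assign $x$ to $i_0$. The new dual problem is
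$$(D_\varepsilon)\qquad\operatorname*{v-max}_{y\in Y}\ \big(g_i(y,f_i)\big)_{i=1}^m,\qquad g_i(y,f)=\inf_{x\in B_i(y)}f(x)-\frac\varepsilon2.$$
If $B_i(y)$ is empty, the infimum is replaced by $\max_{\mathcal A}f$.

**Theorem 2** *The problem $(D_\varepsilon)$ is a separable dual with gap $\varepsilon$. Consequently, for small $\varepsilon$,*
$$N(\varepsilon)\le C\varepsilon^{-d}(\log(1/\varepsilon))^\kappa.$$

*Proof* Each $x\in\mathcal A$ belongs to some $B_i(y)$, and then $f_i(x)>g_i(y,f_i)$. This proves weak duality.

Let $\bar x$ be properly efficient and take $a_i,\lambda_i$ from Lemma 1. The matrix $M$ with rows $\lambda_ia_i$ has norm at most 3. It has at most $\rho+1$ nonzero rows and their sum is zero, so its rank is at most $\rho$. Choose $\tilde M$ by Lemma 4, choose $i_0$ with $\lambda_{i_0}\ge1/m$, and let $y=(\tilde M,i_0)$. By (1) it suffices to show that $a_i\ge-\varepsilon/2$ on $B_i(y)$.

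Let $x\in B_i(y)$ and $z=(x,1)$. Put $v=Mz$, $\tilde v=\tilde Mz$, $\mu=|v|_\infty$ and $e=(\mu+\eta)/(4m)$. Then $|v-\tilde v|_\infty\le e$ by (6). Also $\max_jv_j\ge\mu/m$, because $\sum_jv_j=0$.

Suppose first that $\tilde v_i=\max_j\tilde v_j>\eta$. If $\mu>\eta$, then $v_i\ge\mu/m-2e>0$. If $\mu\le\eta$, then $v_i>\eta-e>0$. In both cases $a_i(x)>0$.

Otherwise $i=i_0$ and $\mu/m-e\le\eta$, which gives $\mu\le2m\eta$. Hence $a_{i_0}(x)\ge-m\mu\ge-2m^2\eta=-\varepsilon/2$. □

## 5 Lower bounds for separable dual problems

No separable dual is smaller than $(D_\varepsilon)$ by more than a constant factor.

**Theorem 3** *There are $c,\varepsilon_1>0$, depending only on $n$ and $\theta$, such that the following holds for $0<\varepsilon\le\varepsilon_1$.*

*(a) $N(\varepsilon)\ge c\,\varepsilon^{-r(n+1-r)}$ for every integer $1\le r\le\rho$.*

*(b) If $n=2q$ is even and $m\ge q+2$, then $N(\varepsilon)\ge c\,\varepsilon^{-q(q+1)}\log(1/\varepsilon)$.*

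*Proof* In each part we give test problems no two of which are certified by the same dual point.

All points and gradients used below are bounded by a constant depending only on $n$. A homothety carries the points into $\theta\mathbb B^n$, and a constant factor makes the functions 1-Lipschitz. We work in the unscaled coordinates. There Lemma 3 holds with $\eta=C_0\varepsilon$ in place of $\varepsilon$, where $C_0=C_0(n,\theta)$. We assume $\eta\le1$. All further constants in this proof depend only on $n$.

(a) Use coordinates $(u,w)\in\mathbb R^r\times\mathbb R^{n-r}$ and write $\hat w=(w,1)$. For an $r\times(n+1-r)$ matrix $W$ with entries in $[0,1]$, put $\xi=u-W\hat w$. Consider the test problem
$$\xi_1,\ \dots,\ \xi_r,\ -\sum_j\xi_j.$$
Suppose that one dual point certifies the problems of $W$ and $W'$. Primes refer to the second problem.

Fix $j\le r$ and $w\in[0,1]^{n-r}$. Choose $u$ so that $\xi_j'=2r\eta$ and $\xi_i'=-2\eta$ for $i\ne j$. Every primed objective except the $j$-th then equals $-2\eta$. Lemma 3 gives $\xi_j\ge-\eta$, that is,
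$$((W-W')\hat w)_j=\xi_j'-\xi_j\le(2r+1)\eta.$$
The same holds with $W$ and $W'$ exchanged. Taking for $w$ the origin and the unit vectors, we find that all entries of $W-W'$ are at most $(4r+2)\eta$ in absolute value. A grid of matrices with mesh $(4r+3)\eta$ proves (a).

(b) Use coordinates $(u,s,w)\in\mathbb R^q\times\mathbb R\times\mathbb R^{q-1}$ and write $\hat w=(w,1)\in\mathbb R^q$. The parameters are
$$\tau\in[\eta,1],\qquad\alpha,\beta\in[0,1]^q,\qquad W\in[0,1]^{q\times q}.$$
Put $\sigma=s-\beta^T\hat w$ and $\xi=u-W\hat w-\sigma\alpha$, and consider the $q+2$ functions
$$\ell_j=\xi_j\quad(j\le q),\qquad\ell_{q+1}=-\sum_j\xi_j+\tau\sigma,\qquad\ell_{q+2}=-\sum_j\xi_j-\tau\sigma.$$
They vanish at the points $x(w)=(W\hat w,\beta^T\hat w,w)$, and
$$2\sum_{j\le q}\ell_j+\ell_{q+1}+\ell_{q+2}=0.\tag{8}$$
So they form a test problem. Suppose that one dual point certifies two such problems, with $\tau'\le\tau$. We compare their parameters in three steps, always with $w\in[0,1]^{q-1}$.

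*Step 1.* Let $|s|\le q+1$, so that $|\sigma|,|\sigma'|\le2q+1$. For $j\le q$ choose $u$ such that
$$\xi_j'=2q\eta+(2q+1)\tau',\qquad\xi_i'=-2\eta\quad(i\ne j).$$
Every primed objective except the $j$-th is then at most $-2\eta$. Lemma 3 gives $\xi_j\ge-\eta$. The same argument applies with the two problems exchanged. Since $\xi'-\xi$ does not depend on $u$, we obtain
$$-C\tau\le\xi_j'-\xi_j\le C\tau'\qquad\text{whenever }|s|\le q+1.\tag{9}$$
The derivative of $\xi'-\xi$ with respect to $s$ is $\alpha-\alpha'$. Hence $|\alpha-\alpha'|\le C\tau$.

*Step 2.* We claim that
$$|\xi'|\le C\eta\quad\text{and}\quad\tau'|\sigma'|\le C\eta\qquad\text{at }x(w).\tag{10}$$
The map $(\xi,\tau\sigma)\mapsto(\ell_1,\dots,\ell_{q+2})$ is a linear isomorphism onto the hyperplane (8), and it depends only on $q$. Fix $i\le q+2$. Keeping $w$ fixed, we can therefore move from $x(w)$ to a point at which $\ell_j=-2\eta$ for all $j\ne i$, with $|\xi|\le C\eta$ and $|\sigma|\le C\eta/\tau$. At that point Lemma 3 gives $\ell_i'\ge-\eta$.

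During this move $\xi'$ changes by $\xi+\sigma(\alpha-\alpha')$, which is $O(\eta)$ by Step 1. The quantity $\tau'\sigma'$ changes by $\tau'\sigma=O(\eta)$. Thus $\ell_i'(x(w))\ge-C\eta$ for every $i$. By (8) for the primed problem, all these values are $O(\eta)$. This proves (10).

*Step 3.* At $x(w)$ we have $\xi=0$, and so $\xi'-\xi=O(\eta)$. Apply the right-hand inequality of (9) at $s=\beta^T\hat w\pm1$. Since $\eta\le\tau'$, this sharpens Step 1 to
$$|\alpha-\alpha'|\le C\tau'.\tag{11}$$

Now fix a sufficiently large constant $E=E(n)$. Within the ranges given above, we restrict the parameters as follows:

- $\tau$ is a power of $1/2$ with $E\eta\le\tau\le1/E$;
- the entries of $\alpha$ are odd multiples of $E\tau$;
- the entries of $\beta$ are multiples of $E\eta/\tau$;
- the entries of $W$ are multiples of $E\eta$.

Suppose that two of these problems, with $\tau'\le\tau$, share a dual point. The entries of $\alpha-\alpha'$ are multiples of $E\tau'$, and they are odd multiples if $\tau'<\tau$. So (11) forces $\tau=\tau'$ and $\alpha=\alpha'$.

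At $x(w)$ we have $\sigma'=(\beta-\beta')^T\hat w$. Using (10) with the origin and the unit vectors for $w$, we get $\beta=\beta'$. Then $\xi'=(W-W')\hat w$ at $x(w)$, and (10) gives $W=W'$ in the same way.

Hence all these problems need distinct dual points. For each $\tau$ their number is at least
$$c\,\tau^{-q}\,(\tau/\eta)^q\,\eta^{-q^2}=c\,\eta^{-q(q+1)}.$$
For small $\eta$ there are at least $c\log(1/\eta)$ values of $\tau$. □

We can now say exactly how far $(P^*)$ can be improved in fixed dimension.

**Theorem 4** *Under the assumptions of Section 2, with $m$, $n$ and $\mathcal A$ fixed, we have for small $\varepsilon$*
$$N(\varepsilon)\asymp\varepsilon^{-d}(\log(1/\varepsilon))^\kappa.$$
*Moreover,*
$$1<\lim_{\varepsilon\to0}\frac{\log N^*(\varepsilon)}{\log N(\varepsilon)}=\frac{\rho(n+2)}d\le4,$$
*and the limit equals 4 if and only if $n$ is even and $m\ge n+1$.*

*Proof* If $\kappa=1$ and $n=2q$, then $d=q(q+1)$. So the first assertion follows from Theorems 2 and 3, and the value of the limit from Theorem 1(a). The limit exceeds one because $d\le\rho n$.

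If $\rho\le(n+1)/2$, the limit is $(n+2)/(n+1-\rho)\le3$. Otherwise $d=\lfloor(n+1)^2/4\rfloor\ge n(n+2)/4$, with equality exactly for even $n$. Since $\rho\le n$, with equality exactly for $m\ge n+1$, the remaining assertions follow. □

## 6 Bounds uniform in the dimensions

The constants in Theorem 4 depend on $m$ and $n$. For the ball we finally let $m$, $n$ and $\varepsilon$ vary together.

**Theorem 5** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $\mathcal A=\mathbb B^n$, $m\ge2$, $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, and put $k=\min\{m,n,\varepsilon^{-2}\}$. Then*
$$c\,k\Big(n\log\frac1\varepsilon+\log m\Big)\le\log N(\varepsilon)\le\log N^*(\varepsilon)\le C\,k\Big(n\log\frac1\varepsilon+\log m\Big).$$

*Remark 2* The proof uses the Blaschke–Santaló inequality (cf. [10]). Normalize volume in $\mathbb R^q$ by $\operatorname{vol}\mathbb B^q=1$. Then every origin-symmetric convex body $Q$ and its polar $Q^\circ$ satisfy $\operatorname{vol}Q\cdot\operatorname{vol}Q^\circ\le1$.

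*Proof* The upper bound follows from Theorem 1(b). For the lower bound take $\varepsilon_0\le10^{-6}$, and suppose first that $n\ge3$. Put
$$h=\big\lfloor\min\{m/2,\ n/3,\ 10^{-4}\varepsilon^{-2}\}\big\rfloor.$$
Then $h\ge1$ and $h\ge k/20000$. We prove two estimates.

*First estimate.* Let $q=n-2h$, so that $q\ge n/3\ge h$, and let $\tau=100\varepsilon$. Use coordinates $(u,w)\in\mathbb R^{2h}\times\mathbb R^q$, and let $\bar u$ be the mean of the entries of $u$. For $W=(W_1,\dots,W_h)\in(\mathbb B^q)^h$ put $W_{h+j}=-W_j$. The functions
$$\ell_j^W(u,w)=\tfrac12\big(u_j-\bar u+W_j^Tw\big),\qquad j=1,\dots,2h,$$
have sum zero and vanish at the origin. They form a test problem.

Fix a dual point $y$ which certifies the problem of some $W^0$. For $j\le h$ let $R_j$ be the closure of the set of components $W_j$ of all tuples certified by $y$. Call $j$ *wide* if $\operatorname{vol}R_j\ge(8\tau)^q$. We show that fewer than $h/2$ indices are wide.

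Suppose the contrary, and choose $w$ uniformly at random in $\mathbb B^q$. For a wide $j$ let $Q_j$ be the convex hull of $R_j-W_j^0$ and its negative. By Remark 2,
$$\Pr\Big[\max_{v\in R_j}|(v-W_j^0)^Tw|\le\tau\Big]\le\operatorname{vol}(\tau Q_j^\circ)\le8^{-q}\le\tfrac18.$$
By Markov's inequality, with probability at least $3/4$ this event occurs for at most half of the wide indices. Also, $\sum_{j\le h}(W_j^{0T}w)^2$ has expectation at most $h/q\le1$, so it is at most 4 with probability at least $3/4$. Fix a vector $w$ with both properties.

For each wide $j$ for which the event fails, select $j$ or $h+j$ according to the sign of the deviation. We obtain a set $S\subseteq\{1,\dots,2h\}$ with $h/4\le|S|\le h$ such that, for each $j\in S$, some tuple $W$ certified by $y$ has $(W_j-W_j^0)^Tw<-\tau$. Define
$$u_j=-W_j^{0T}w+\tau\quad(j\in S),\qquad u_j=-W_j^{0T}w\quad(j\notin S).$$
Then $\bar u=\tau|S|/(2h)\ge\tau/8$ and $|u|\le\sqrt8+\tau\sqrt h\le4$. So $x=(u,w)/5$ belongs to $\mathbb B^n$.

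For $j\in S$ use the tuple just described, and for $j\notin S$ use $W^0$. In each case the $j$-th function has at $x$ a value at most $-\bar u/10\le-\tau/80<-\varepsilon$. This contradicts Lemma 3.

The tuples certified by $y$ thus lie in the set $R_1\times\dots\times R_h$, whose product measure is at most $(800\varepsilon)^{qh/2}$. Every tuple must be certified, and $800\varepsilon\le\sqrt\varepsilon$. Hence
$$\log N(\varepsilon)\ge\frac{hn}{12}\log\frac1\varepsilon.\tag{12}$$

*Second estimate.* Here we use only $1\le h\le\rho$ and $16h\varepsilon^2<1$. Choose the vertices $v_0,\dots,v_h\in\mathbb R^n$ of a regular simplex with
$$\sum_jv_j=0,\qquad|v_j|^2=\frac h{h+1},\qquad v_i^Tv_j=-\frac1{h+1}\quad(i\ne j).$$
Choose disjoint sets $I_1,\dots,I_h\subseteq\{1,\dots,m-1\}$ of size $s=\lfloor(m-1)/h\rfloor$. For $\iota\in I_1\times\dots\times I_h$ define a test problem by $f_{\iota_j}(x)=v_j^Tx$ for $j=1,\dots,h$, and $f_i(x)=v_0^Tx$ for all other $i$.

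Suppose that $\iota$ and $\iota'$ share a dual point and differ on a set $S$ of at least $h/2$ positions. The point $x=h^{-1/2}\sum_{j\in S}v_j$ belongs to $\mathbb B^n$. For $j\in\{0,\dots,h\}\setminus S$ we have
$$v_j^Tx=-\frac{|S|}{(h+1)\sqrt h}\le-\frac1{4\sqrt h}<-\varepsilon.$$
Every index $i$ carries one of these functions in at least one of the two problems. This contradicts Lemma 3.

Consequently one dual point certifies at most $2^hs^{h/2}$ of the $s^h$ problems. Since $s\ge m/(4n)$, we get
$$\log N(\varepsilon)\ge\frac h2\big(\log m-\log(16n)\big).\tag{13}$$

As $\log(16n)\le n\log(1/\varepsilon)$, the estimates (12) and (13) give $h\log m\le14\log N(\varepsilon)$. Together with (12), this proves the lower bound for $n\ge3$.

For $n\le2$ we have $k\le2$. After decreasing $\varepsilon_0$, Theorem 3(a) with $r=1$ gives $\log N(\varepsilon)\ge\frac12\log(1/\varepsilon)$ for all $m$. Estimate (13) holds with $h=1$, and the two bounds combine as before. □
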